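# Limit Theorems for a Corrected Risk Estimate in Models with Non-Gaussian Noise and Arbitrary Lipschitz Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract**—Estimation of the mean-square risk of hard and soft wavelet thresholding at the universal threshold is studied. The noise coefficients are independent and identically distributed, with zero mean, a bounded density, and tails of at most Weibull type. The standard risk estimate is known to be asymptotically normal when the Lipschitz exponent $\gamma$ of the signal exceeds $1/2$. For a known noise distribution, a corrected estimate is constructed that does not depend on $\gamma$, is strongly consistent, and is asymptotically normal for every $\gamma>0$. The rate of convergence to the normal law is bounded. Without the correction, the limit theorem fails for some admissible coefficient arrays if $\gamma\le1/2$ (hard thresholding) or if $\gamma<1/2$ and the noise is not Gaussian (soft thresholding). For an unknown Lipschitz noise density with a known tail bound, an asymptotically normal estimate is obtained for $\gamma>1/4$. This condition is necessary for uniform convergence when the constants defining the noise class are large enough.

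*Keywords:* thresholding, non-Gaussian noise, mean-square risk estimate, bias correction, asymptotic normality.

## 1. INTRODUCTION

A regular signal has few large wavelet coefficients, so noise can be suppressed by discarding the small ones [1, 2]. The risk of this procedure depends on the unknown signal and has to be estimated from the data. In Gaussian noise this is usually done by Stein's method [3, 4]. The resulting estimate is asymptotically normal and strongly consistent under suitable conditions [5, 6], and rates of convergence are available [7]. A consistent modification for hard thresholding was proposed in [8].

Shestakov [9, 10] considered symmetric noise whose density has a bounded derivative and is of order $x^\alpha e^{-\theta x^\beta}$ at infinity. He proved in [10] that the standard estimate, normalized by the square root of the sample size $N$, remains asymptotically normal if the Lipschitz exponent of the signal satisfies $\gamma>1/2$. In this range the risk itself is $o(\sqrt N)$, so it is smaller than the error of its estimate. The risk can exceed $\sqrt N$ by a power of $N$ only when $\gamma<1/2$, and there the bias of the estimate becomes an obstacle. Bounds for the bias of Stein's estimate in non-Gaussian noise are given in [11]. Averkamp and Houdré [12] constructed unbiased estimates for Lipschitz rules in infinitely divisible noise and for some other distributions; see also [13]. Their approach uses the Fourier multiplier $\varphi'/\varphi$, where $\varphi$ is the characteristic function of the noise. In the class of [10], however, $\varphi$ may have zeros, and hard thresholding is discontinuous.

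In this work we correct the standard estimate and prove the limit theorem of [10], with the same normalization and with a rate, for every $\gamma>0$. The noise distribution is assumed known. It must have zero mean, a bounded density, and an upper bound of Weibull type on its tails, but it need not be symmetric or smooth. We also show that the correction cannot be omitted. Finally, for an unknown Lipschitz density with a known tail bound, we obtain the limit theorem for $\gamma>1/4$ and show that this exponent is sharp for uniform convergence over a sufficiently large noise class.

We take the multiplier from [12, 13] and regularize it by a ridge, as is done in deconvolution [14]. The main step is to show that this reduces the bias per coefficient to order $1/N$, up to logarithms, while the correction itself stays of logarithmic size, whatever the zeros of $\varphi$. The correction is then applied only at scales selected from the data, which preserves the limiting variance.

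## 2. DATA MODEL AND THRESHOLDING

Let $N=2^J$. The empirical wavelet coefficients are
$$Y_{j,k}=\mu_{j,k}+W_{j,k},\qquad j=0,\dots,J-1,\quad k=0,\dots,2^j-1 .$$
If the signal is uniformly Lipschitz regular with exponent $\gamma>0$ and the wavelet satisfies the usual conditions [1], then
$$|\mu_{j,k}|\le C_f\,N^{1/2}\,2^{-j(\gamma+1/2)}. \tag{1}$$
As in [10], the regularity of the signal enters only through (1). We write $\Theta_\gamma$ for the set of all arrays satisfying (1) with a given $C_f>0$.

The $W_{j,k}$ are independent copies of a random variable $W$ with density $h$. Fix $\theta,\beta,K,A>0$ and $\nu\ge0$. Let $\mathcal H$ be the class of densities such that
$$\mathbf EW=0,\qquad h\le A,\qquad \mathbf P(|W|>x)\le K(1+x)^\nu e^{-\theta x^\beta}\quad (x\ge0). \tag{2}$$
Every density considered in [10] satisfies (2) with the same $\theta,\beta$ and suitable $\nu,K,A$. Put $\sigma^2=\mathbf EW^2$ and $\vartheta^2=\operatorname{Var}W^2$. Each moment of $W$ is bounded uniformly on $\mathcal H$. Also, $\vartheta$ is bounded away from zero on $\mathcal H$, because $\mathbf P(|W^2-\sigma^2|\le s)\le2A\sqrt{2s}$.

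We use the universal threshold $T=(\theta^{-1}\ln N)^{1/\beta}$. The threshold function $\rho$ is either hard, $\rho(y)=y\mathbf 1(|y|>T)$, or soft, $\rho(y)=\operatorname{sign}(y)(|y|-T)_+$. The mean-square risk is
$$R=\sum_{j,k}r(\mu_{j,k}),\qquad r(\mu)=\mathbf E(\rho(\mu+W)-\mu)^2 .$$
Put $g(y)=\rho(y)-y$. Then $|g|\le T$, and the total variation of $g$ is at most $4T$. For both threshold functions, the estimate studied in [10] can be written as
$$\hat R=\sum_{j,k}F(Y_{j,k}),\qquad F(y)=\sigma^2+g^2(y)-2\sigma^2\mathbf 1(|y|\le T). \tag{3}$$

Below, $C$ denotes positive constants that depend only on the parameters of $\mathcal H$ and, where (1) is assumed, on $\gamma$ and $C_f$. We always take $J\ge C$. The notation $u\lesssim v$ means $u\le J^Cv$, and $\tilde O(v)$ denotes a quantity whose modulus is $\lesssim v$. Powers of $J$ are not optimized.

Set $D=2^{1/\beta}T$. By (2) and the Cauchy–Schwarz inequality,
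$$\mathbf P(|W|>D)\lesssim N^{-2},\qquad \mathbf E(1+W^4)\mathbf 1(|W|>D)\lesssim N^{-1}. \tag{4}$$
Let $Y=\mu+W$ and $p(\mu)=\mathbf P(|Y|>T)$. Since $r(\mu)=\mathbf E(W+g(Y))^2$, the bias of one term of (3) is
$$b(\mu):=\mathbf EF(Y)-r(\mu)=-2\sigma^2\mathbf P(|Y|\le T)-2\mathbf EWg(Y)=2\sigma^2p(\mu)-2\mathbf EW\rho(Y). \tag{5}$$

**Lemma 1.** *For all $\mu$ we have $|b(\mu)|\lesssim p(\mu)+N^{-1}$. If $|\mu|\le1/\ln N$ and $\Delta=F(Y)-(Y^2-\sigma^2)$, then*
$$p(\mu)\le CJ^{\nu/\beta}N^{-1},\qquad \mathbf E\Delta^2\lesssim N^{-1},\qquad r(\mu)=\mu^2+\tilde O(N^{-1}),$$
$$\operatorname{Var}F(Y)=\vartheta^2+4\mu\,\mathbf EW^3+4\sigma^2\mu^2+\tilde O(N^{-1}).$$

**Proof.** If $|\mu|>T+D$, then $p(\mu)\ge1/2$, while the first expression in (5) gives $|b(\mu)|\lesssim1$. Otherwise $|W\rho(Y)|\le|W|(T+D+|W|)\mathbf 1(|Y|>T)$. The bound on $b$ then follows from the second expression in (5) by separating the event $|W|>D$ and using (4).

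Let $|\mu|\le1/\ln N$. The inequality $(1-x)^\beta\ge1-\max(1,\beta)x$ on $[0,1]$ gives $\theta(T-|\mu|)^\beta\ge\ln N-C$. With (2), this proves the bound on $p(\mu)$. Next, $|\Delta|\le(2\sigma^2+Y^2)\mathbf 1(|Y|>T)$. Separating the event $|W|>D$ again, we get $\mathbf E\Delta^2+\mathbf E(1+Y^2)|\Delta|\lesssim N^{-1}$. The remaining assertions follow from $r(\mu)=\mu^2+\mathbf E\Delta-b(\mu)$ and $\operatorname{Var}Y^2=\vartheta^2+4\mu\mathbf EW^3+4\sigma^2\mu^2$. The lemma is proved.

## 3. CORRECTED MEAN-SQUARE RISK ESTIMATE

By (5), removing the bias amounts to estimating $\mathbf EWg(\mu+W)$. Fix a symmetric random variable $\zeta$ with $\mathbf E|\zeta|<\infty$ whose characteristic function $\kappa$ vanishes outside $[-1,1]$. For definiteness, let its density be proportional to $z^{-4}\sin^4(z/4)$. For $t>0$ put
$$a(t)=-\frac2\pi\Big(\frac{\sin Tt}{t^2}-\frac{T\cos Tt}{t}\Big)\quad\text{(hard)},\qquad a(t)=-\frac2\pi\,\frac{\sin Tt}{t^2}\quad\text{(soft)}.$$
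In both cases $|a(t)|\le2T/t$, and
$$\mathbf Eg(y+\zeta/N)=\int_0^Na(t)\kappa(t/N)\sin ty\,dt. \tag{6}$$
For hard thresholding, (6) is the Fourier inversion formula. For soft thresholding, both sides vanish at $y=0$, and their derivatives agree by the inversion formula applied to $g'=-\mathbf 1_{[-T,T]}$.

Let $H$ be any probability distribution on $[-D,D]$, with characteristic function $\varphi$. Put $s(t)=(|\varphi(t)|^2+N^{-2})^{1/2}$ and define
$$\psi_H(y)=-\int_{N^{-2}}^{N}a(t)\kappa(t/N)\operatorname{Re}\bigg[e^{ity}\,\frac{\varphi'(t)\overline{\varphi(t)}}{s^2(t)}\bigg]dt. \tag{7}$$
The next lemma controls (7) without any information on the zeros of $\varphi$. It is related to the higher-order Glaeser inequalities [15], but has a short direct proof.

**Lemma 2.** *For every distribution $H$ on $[-D,D]$ and every interval $I$ of length $1/D$,*
$$\int_I\frac{|\varphi'(t)|}{s(t)}\,dt\le CJ^2 .$$

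**Proof.** After rescaling we may assume that $D=1$. Then all derivatives of $\varphi$ are bounded by one. Let $P$ be the Taylor polynomial of $\varphi$ of degree $J+1$ at an endpoint of $I$. On $I$, both $|\varphi-P|$ and $|\varphi'-P'|$ are at most $1/(J+1)!\le N^{-1}$. Hence $|P|\le2$ and $|P|+N^{-1}\le3s$. It follows that
$$\frac{|\varphi'|}{s}\le1+\frac{3|P'|}{|P|+N^{-1}}\le1+3\sum_{u\in\{\operatorname{Re}P,\ \operatorname{Im}P\}}\frac{|u'|}{|u|+N^{-1}} .$$
For each of the two real polynomials $u$, the interval $I$ splits into at most $J+1$ intervals of monotonicity. On each of them the integral of $|u'|/(|u|+N^{-1})$ is at most
$$\int_{-2}^2\frac{dx}{|x|+N^{-1}}=2\ln(1+2N).$$
Summing these bounds proves the lemma.

Let $\varphi_W$ be the characteristic function of $W$, and put
$$d(H)=\sup_{0\le t\le N}\big(|\varphi(t)-\varphi_W(t)|+|\varphi'(t)-\varphi_W'(t)|\big).$$

**Lemma 3.** *Uniformly over distributions $H$ on $[-D,D]$ and over $|\mu|\le N$,*
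$$\sup_y|\psi_H(y)|\lesssim1,\qquad |\mathbf E\psi_H(\mu+W)-\mathbf EWg(\mu+W)|\lesssim N^{-1}+d(H).$$

**Proof.** We first bound
$$\Lambda=\int_{N^{-2}}^N|a(t)|\,\frac{|\varphi'(t)|}{s(t)}\,dt .$$
For $t\le1/D$ we have $|\varphi|\ge\cos1>1/2$ and $|\varphi'|\le D$. This range contributes at most $8TD\ln N$. The rest is covered by the intervals $[m/D,(m+1)/D]$ with $1\le m\le ND$, on which $|a|\le2TD/m$. By Lemma 2 it contributes at most $CTDJ^2\ln(eND)$. Thus $|\psi_H|\le\Lambda\lesssim1$.

Put $G(y)=\int_{N^{-2}}^Na(t)\kappa(t/N)\sin ty\,dt$. By Fubini's theorem,
$$\mathbf E\psi_H(\mu+W)-\mathbf EWG(\mu+W)=-\int_{N^{-2}}^Na(t)\kappa(t/N)\operatorname{Re}\bigg[e^{it\mu}\Big(\frac{\varphi_W\varphi'\bar\varphi}{s^2}-\varphi_W'\Big)\bigg]dt .$$
The expression in parentheses equals
$$(\varphi_W-\varphi)\frac{\varphi'\bar\varphi}{s^2}-\frac{N^{-2}\varphi'}{s^2}+(\varphi'-\varphi_W').$$
Its modulus is at most $(d(H)+N^{-1})|\varphi'|/s+d(H)$. The integral is therefore bounded by
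$$(d(H)+N^{-1})\Lambda+6T\,d(H)\ln N\lesssim N^{-1}+d(H).$$

It remains to replace $G$ by $g$. Write $q(\mu)=\mathbf EWg(\mu+W)$. By (6), $|G(y)-\mathbf Eg(y+\zeta/N)|\le2T|y|N^{-2}$. So for $|\mu|\le N$, with $\zeta$ independent of $W$,
$$\mathbf EWG(\mu+W)=\mathbf Eq(\mu+\zeta/N)+\tilde O(N^{-1}).$$
Finally, the bound $h\le A$, the bound on the variation of $g$, and (4) give
$$|q(\mu+u)-q(\mu)|\le DA\int|g(y+u)-g(y)|\,dy+2T\,\mathbf E|W|\mathbf 1(|W|>D)\lesssim|u|+N^{-1}.$$
Substitute $u=\zeta/N$ and take expectations. The lemma is proved.

Write $[x]_D=\max(-D,\min(x,D))$, and let $H_0$ be the distribution of $[W]_D$. By (4), $d(H_0)\lesssim N^{-1}$. Define
$$c(y)=2\psi_{H_0}(y)+2\sigma^2\mathbf 1(|y|\le T).$$
Lemma 3 and (5) show that
$$\sup_y|c(y)|\lesssim1,\qquad \mathbf Ec(\mu+W)=-b(\mu)+\tilde O(N^{-1})\quad(|\mu|\le N). \tag{8}$$

Adding $c$ to every term of (3) would remove almost all of the bias, but could inflate the variance. We therefore add it only at scales where many coefficients survive thresholding. Put
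$$L=J^{2+\nu/\beta},\qquad n_j=\sum_k\mathbf 1(|Y_{j,k}|>T),\qquad\chi_j=\mathbf 1(n_j>L),\qquad S_j=\sum_kc(Y_{j,k}).$$
The corrected estimate is
$$\tilde R=\hat R+\sum_{j=0}^{J-1}\chi_jS_j . \tag{9}$$
It does not involve $\gamma$ or $C_f$.

We use three classical inequalities; see [16] for the first two. Let $X$ be a sum of $m$ independent centered variables bounded in modulus by $B$, and let $V^2=\operatorname{Var}X>0$. The Berry–Esseen inequality gives $\sup_x|\mathbf P(X<xV)-\Phi(x)|\le CB/V$, where $\Phi$ is the standard normal distribution function. Hoeffding's inequality gives $\mathbf P(|X|>x)\le2e^{-x^2/(2mB^2)}$. For a sum $n$ of independent indicators with mean $\ell$, Chernoff's bounds are $\mathbf P(n\le\ell/2)\le e^{-\ell/8}$ and $\mathbf P(n\ge x)\le(e\ell/x)^x$ for $x>\ell$.

The contribution of scale $j$ to $\tilde R-R$ is
$$U_j=\sum_k\big(F(Y_{j,k})-r(\mu_{j,k})\big)+\chi_jS_j .$$

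**Lemma 4.** *If $\max_k|\mu_{j,k}|\le N$, then*
$$|\mathbf EU_j|\lesssim1,\qquad\mathbf EU_j^2\lesssim2^j,\qquad\mathbf P(|U_j|>J^C2^{j/2})\le N^{-1}.$$

**Proof.** Put $\ell_j=\mathbf En_j$ and $B_j=\sum_kb(\mu_{j,k})$. By Lemma 1 and (8),
$$|B_j|\lesssim\ell_j+1,\qquad|B_j+\mathbf ES_j|\lesssim1 .$$
Write $U_j=U_j^\circ+\chi_jS_j^\circ+Q_j$, where
$$U_j^\circ=\sum_k\big(F(Y_{j,k})-\mathbf EF(Y_{j,k})\big),\qquad S_j^\circ=S_j-\mathbf ES_j,\qquad Q_j=(1-\chi_j)B_j+\chi_j(B_j+\mathbf ES_j).$$
Both $U_j^\circ$ and $S_j^\circ$ are sums of $2^j$ independent centered terms of size $\tilde O(1)$. Their second moments are $\lesssim2^j$. By Hoeffding's inequality, they are $\tilde O(2^{j/2})$ outside an event of probability $N^{-2}$. It remains to control $Q_j$ and $\mathbf E\chi_jS_j^\circ$.

Suppose that $\ell_j>2L$. Then $\mathbf P(\chi_j=0)\le e^{-L/4}\le e^{-J^2/4}$, which is smaller than any fixed negative power of $N$. We have $|Q_j|\lesssim1$ when $\chi_j=1$, and $|Q_j|+|S_j^\circ|\lesssim N$ always. Hence $\mathbf EQ_j^2\lesssim1$ and $|\mathbf E\chi_jS_j^\circ|=|\mathbf E(1-\chi_j)S_j^\circ|\lesssim1$.

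Suppose that $\ell_j\le2L$. Then $|Q_j|\lesssim1$ always. Define $\chi_j^{(k)}$ in the same way as $\chi_j$, but with the $k$th term omitted from $n_j$. It is independent of $Y_{j,k}$, and $|\chi_j-\chi_j^{(k)}|\le\mathbf 1(|Y_{j,k}|>T)$. Therefore
$$|\mathbf E\chi_jS_j^\circ|=\Big|\sum_k\mathbf E\big(\chi_j-\chi_j^{(k)}\big)\big(c(Y_{j,k})-\mathbf Ec(Y_{j,k})\big)\Big|\lesssim\ell_j\lesssim1 .$$
All three assertions follow in both cases. The lemma is proved.

## 4. ASYMPTOTIC NORMALITY AND STRONG CONSISTENCY

**Theorem 1.** *Let $\gamma>0$. For hard and soft thresholding, all $h\in\mathcal H$, all $\mu\in\Theta_\gamma$, and $J\ge C$,*
$$\sup_x\bigg|\mathbf P\bigg(\frac{\tilde R-R}{\sqrt{\vartheta^2N}}<x\bigg)-\Phi(x)\bigg|\le J^C\varepsilon_N,\qquad \varepsilon_N=N^{-1/2}+N^{-\frac{2\gamma}{2\gamma+1}}+|\mathbf EW^3|\,N^{-\gamma}. \tag{10}$$
*In particular, $\tilde R$ is asymptotically normal for every $\gamma>0$, uniformly on $\mathcal H\times\Theta_\gamma$.*

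For symmetric noise the last term of $\varepsilon_N$ vanishes. For $\gamma\ge1/2$ the bound is of order $N^{-1/2}$ up to a logarithmic factor.

**Proof.** Put $M=N^{1/(2\gamma+1)}$. Let $j_1$ be the first scale at which the right-hand side of (1) is at most $1/\ln N$. Then $2^{j_1}\lesssim M$, and so $j_1\le J-1$. Let $\sum'$ denote summation over all $(j,k)$ with $j\ge j_1$. By (1),
$${\sum}'\mu_{j,k}^2\le C2^{j_1}\lesssim M,\qquad{\sum}'|\mu_{j,k}|\lesssim N^{1/2}+N^{1-\gamma}. \tag{11}$$

For $j\ge j_1$, Lemma 1 gives $\ell_j\le CJ^{\nu/\beta}$ and $|B_j|\lesssim1$. Chernoff's bound then yields $\mathbf P(\chi_j=1)\le e^{-L}$. Hence the event
$$\Omega=\{\chi_j=0\text{ for all }j\ge j_1\}$$
has probability at least $1-N^{-1}$. On this event,
$$\tilde R-R=X+Z,\qquad X=\sum_{j\ge j_1}U_j^\circ,\qquad Z=\sum_{j<j_1}U_j+\sum_{j\ge j_1}B_j . \tag{12}$$
The variables $X$ and $Z$ are independent. Since $C_f\sqrt N\le N$, Lemma 4 applies and gives
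$$|\mathbf EZ|\lesssim1,\qquad\mathbf EZ^2\lesssim M. \tag{13}$$

Let $V^2=\operatorname{Var}X$. By Lemma 1 and (11),
$$V^2=(N-2^{j_1})\vartheta^2+\tilde O\big(M+|\mathbf EW^3|(N^{1/2}+N^{1-\gamma})\big)=\vartheta^2N\big(1+\tilde O(\varepsilon_N)\big). \tag{14}$$
The terms of $X$ are $\tilde O(1)$, so the Berry–Esseen inequality gives
$$\sup_x|\mathbf P(X<xV)-\Phi(x)|\lesssim N^{-1/2}.$$
Now condition on $Z$, expand $\Phi$ to second order, and use (13). Uniformly in $y$,
$$\mathbf P(X+Z<y)=\mathbf E\Phi\Big(\frac{y-Z}{V}\Big)+\tilde O(N^{-1/2})=\Phi\Big(\frac yV\Big)+\tilde O\Big(N^{-1/2}+\frac MN\Big).$$
Take $y=x\vartheta\sqrt N$. By (14) and the inequality $\sup_x|\Phi(\tau x)-\Phi(x)|\le C|\tau-1|$ for $1/2\le\tau\le2$, we obtain (10). The theorem is proved.

Strong consistency of (9) requires no smoothness.

**Theorem 2.** *Let $h\in\mathcal H$ and $\max_{j,k}|\mu_{j,k}|\le N$ for all large $J$. For hard and soft thresholding, $|\mathbf E\tilde R-R|\le J^C$ for all large $J$. With probability one, $|\tilde R-R|\le J^C\sqrt N$ for all large $J$. In particular, $(\tilde R-R)/N^\lambda\to0$ almost surely for every $\lambda>1/2$.*

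**Proof.** Sum the bounds of Lemma 4 over $j$. This gives the bound on the bias, and also $\mathbf P(|\tilde R-R|>J^C\sqrt N)\le J2^{-J}$. The Borel–Cantelli lemma completes the proof.

The hypothesis of Theorem 2 holds for the orthonormal wavelet transform of the samples of any bounded signal. We next show that Theorem 1 is false for the uncorrected estimate.

**Theorem 3.** *Fix $h\in\mathcal H$. Suppose that either the thresholding is hard and $0<\gamma\le1/2$, or the thresholding is soft, $0<\gamma<1/2$, and $h$ is not Gaussian. Then there is a sequence of arrays in $\Theta_\gamma$ for which $(\hat R-R)/\sqrt{\vartheta^2N}$ does not converge in distribution to the standard normal law. If $\gamma<1/2$, its modulus tends to infinity in probability.*

**Proof.** For arrays in $\Theta_\gamma$ we have $\hat R-\mathbf E\hat R=X+\sum_{j<j_1}U_j^\circ$, and the last sum has variance $\lesssim M$. Thus $(\hat R-\mathbf E\hat R)/\sqrt{\vartheta^2N}$ is asymptotically standard normal, and only the bias has to be examined.

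Fix $v\in\mathbf R$. Let $j_2$ be the last scale at which the right-hand side of (1) is at least $T+|v|$. Then $2^{j_2}\asymp(N/T^2)^{1/(2\gamma+1)}$. Set $\mu_{j_2,k}=T-v$ for all $k$, and set all other coefficients to zero. By Lemma 1,
$$\mathbf E\hat R-R=2^{j_2}b(T-v)+\tilde O(1). \tag{15}$$

For hard thresholding take $v=0$. By (5) and dominated convergence,
$$\frac{b(T)}T=\frac2T\,\mathbf EW(T+W)\mathbf 1(-2T\le W\le0)+o(1)\to-\mathbf E|W|\ne0 .$$
So the modulus of (15) is of order $\sqrt N$ when $\gamma=1/2$, and of larger order when $\gamma<1/2$.

For soft thresholding, $g(T-v+W)=-T+\min((v-W)_+,2T)$. Hence
$$b(T-v)\to-2\big[\sigma^2\mathbf P(W\le v)+\mathbf EW(v-W)_+\big].$$
Suppose that this limit vanishes for all $v$. Differentiating, we get $\sigma^2h(v)=-\int_{-\infty}^vwh(w)\,dw$ almost everywhere. Then $h$ has an absolutely continuous version with $\sigma^2h'(v)=-vh(v)$, so it is Gaussian. For non-Gaussian $h$ we can therefore choose $v$ with a nonzero limit. With this choice, the modulus of (15) is of larger order than $\sqrt N$ when $\gamma<1/2$. The theorem is proved.

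Lemma 1 and (11), together with $r\lesssim1$, give $R\lesssim N^{1/(2\gamma+1)}$ on $\Theta_\gamma$. The array above with $v=0$ attains this order up to logarithms, since $r(T)\ge T^2\mathbf P(-2T\le W\le0)$. For $\gamma<1/2$ and such signals, the confidence interval given by Theorem 1 is shorter than the risk by a power of $N$.

## 5. UNKNOWN NOISE DISTRIBUTION

Lemma 3 holds for every distribution on $[-D,D]$, including an empirical one. This allows us to replace $h$ by an estimate obtained from the finest scale. Let $\mathcal H_1$ consist of those $h\in\mathcal H$ for which $|h(x)-h(y)|\le A|x-y|$. With a suitable choice of constants, this class still contains any given density from [10]. Put
$$\hat\sigma^2=\frac2N\sum_kY_{J-1,k}^2,\qquad\hat\vartheta^2=\frac2N\sum_kY_{J-1,k}^4-\hat\sigma^4 .$$
Let $\hat H$ be the empirical distribution of the values $[Y_{J-1,k}]_D$. Define $R^*$ by (3) and (9), with $\sigma^2$ and $H_0$ replaced by $\hat\sigma^2$ and $\hat H$. This statistic depends only on the data and on $\theta,\beta,\nu$.

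**Theorem 4.** *Let $\gamma>1/4$. For hard and soft thresholding,*
$$\sup_{h\in\mathcal H_1,\ \mu\in\Theta_\gamma}\ \sup_x\bigg|\mathbf P\bigg(\frac{R^*-R}{\sqrt{\vartheta^2N}}<x\bigg)-\Phi(x)\bigg|\to0\quad\text{as }J\to\infty. \tag{16}$$
*The same holds with $\hat\vartheta^2$ in place of $\vartheta^2$.*

**Proof.** It suffices to consider an arbitrary sequence of pairs $(h,\mu)\in\mathcal H_1\times\Theta_\gamma$ indexed by $J$. We keep the notation of Theorem 1 and note that $|\mu_{J-1,k}|\le CN^{-\gamma}$.

We first show that, with probability tending to one,
$$d(\hat H)\lesssim N^{-1/2}+N^{-\gamma}. \tag{17}$$
Let $\hat\varphi$ be the characteristic function of $\hat H$. Apply Hoeffding's inequality to the real and imaginary parts of $\hat\varphi$ and $\hat\varphi'$ at the points $m/N$, $0\le m\le N^2$. Both functions, and their expectations, are Lipschitz with constant $D^2$. Thus, with probability tending to one,
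$$\sup_{0\le t\le N}\big(|\hat\varphi-\mathbf E\hat\varphi|+|\hat\varphi'-\mathbf E\hat\varphi'|\big)\lesssim N^{-1/2}.$$
For $|u|\le1$, the Lipschitz condition and (4) give
$$\int|h(x-u)-h(x)|\,dx\le2(D+1)A|u|+2\mathbf P(|W|>D)\lesssim|u|+N^{-2}.$$
Consequently, $\mathbf E\hat\varphi$ and $\mathbf E\hat\varphi'$ differ from the characteristic function of $H_0$ and its derivative by $\tilde O(N^{-\gamma}+N^{-2})$, uniformly in $t$. Since $d(H_0)\lesssim N^{-1}$, this proves (17).

Next, $\sum_k\mu_{J-1,k}^2\le CN^{1-2\gamma}=o(\sqrt N)$. Expanding the squares in $\hat\sigma^2$, we get
$$N(\hat\sigma^2-\sigma^2)=2\sum_k(W_{J-1,k}^2-\sigma^2)+o_{\mathbf P}(\sqrt N). \tag{18}$$
In particular, $\hat\sigma^2-\sigma^2=O_{\mathbf P}(N^{-1/2})$.

The indicators $\chi_j$ are the same in $R^*$ and in $\tilde R$. On $\Omega$ we therefore have
$$R^*-\tilde R=-N(\hat\sigma^2-\sigma^2)+(\hat\sigma^2-\sigma^2)\,O\Big(2^{j_1}+\sum_jn_j\Big)+2\sum_{j<j_1}\chi_j\sum_k(\psi_{\hat H}-\psi_{H_0})(Y_{j,k}).$$
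The second term is $o_{\mathbf P}(\sqrt N)$, because $2^{j_1}+\mathbf E\sum_jn_j\lesssim M$. For the third term, condition on the scale $J-1$, which is independent of the scales $j<j_1$. By Lemma 3, the inner sum has conditional mean $\tilde O(2^j(d(\hat H)+N^{-1}))$ and conditional variance $\tilde O(2^j)$. Since $M\le N^{2/3}$, on the event (17) the conditional expectation of the modulus of the third term is
$$\lesssim M(N^{-1/2}+N^{-\gamma})+\sqrt M\lesssim N^{5/12}.$$
Hence
$$R^*-\tilde R=-N(\hat\sigma^2-\sigma^2)+o_{\mathbf P}(\sqrt N). \tag{19}$$

With $\Delta_{j,k}$ as in Lemma 1,
$$X={\sum}'(W_{j,k}^2-\sigma^2)+{\sum}'\big(2\mu_{j,k}W_{j,k}+\Delta_{j,k}-\mathbf E\Delta_{j,k}\big).$$
The second sum has variance $\lesssim M$, by Lemma 1 and (11). The same bound holds for the sum of $W_{j,k}^2-\sigma^2$ over $j<j_1$. Together with (12) and (13), this gives
$$\tilde R-R=\sum_{j,k}(W_{j,k}^2-\sigma^2)+o_{\mathbf P}(\sqrt N).$$
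Combining this with (18) and (19), we obtain
$$R^*-R=\sum_{j\le J-2}\sum_k(W_{j,k}^2-\sigma^2)-\sum_k(W_{J-1,k}^2-\sigma^2)+o_{\mathbf P}(\sqrt N).$$
The main term is a sum of $N-1$ independent centered variables with variance $\vartheta^2$ and uniformly bounded third absolute moments. Lyapunov's theorem gives (16). Finally, $\hat\vartheta^2-\vartheta^2\to0$ in probability by Chebyshev's inequality, and $\vartheta$ is bounded away from zero. The theorem is proved.

The exponent $1/4$ is familiar from variance estimation in nonparametric regression [17]. The usual device there, a signal with random signs, shows that it is also sharp here. For a density $h$ put $h_\epsilon(x)=(h(x-\epsilon)+h(x+\epsilon))/2$.

**Theorem 5.** *Let $0<\gamma\le1/4$. Suppose that $\mathcal H_1$ contains some density $h$ together with $h_\epsilon$ for all small $\epsilon$. Then, for hard and soft thresholding, no sequence of statistics satisfies (16) in place of $R^*$.*

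The assumption holds whenever $A\ge1$ and $K\ge\exp(\theta2^\beta)$: take $h(x)=(1-|x|)_+$.

**Proof.** Put $\epsilon=C_fN^{-\gamma}$. Every array $\mu$ with entries $\pm\epsilon$ belongs to $\Theta_\gamma$. Let $\mathbf P_\mu$ and $R_\mu$ be the distribution of the data and the risk for such an array with noise density $h$. Let $\mathbf P_0$ and $R_0$ correspond to the zero array with noise density $h_\epsilon$. Then $\mathbf P_0$ is exactly the average of $\mathbf P_\mu$ over all choices of signs. By Lemma 1, for large $J$,
$$R_\mu-R_0=(N-1)\epsilon^2+\tilde O(1)\ge C_f^2\sqrt N/2 .$$
Suppose that statistics $R^\circ$ satisfy (16). Then $\mathbf P_0(R^\circ<R_0)\to1/2$. On the other hand, with $\vartheta$ corresponding to $h$,
$$\max_\mu\mathbf P_\mu(R^\circ<R_0)\le\Phi\big(-C_f^2/(2\vartheta)\big)+o(1).$$
The limit on the right is less than $1/2$, so averaging over the signs gives a contradiction. The theorem is proved.

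## REFERENCES

1. S. Mallat, *A Wavelet Tour of Signal Processing* (Academic, New York, 1999).
2. D. Donoho and I. M. Johnstone, "Ideal spatial adaptation by wavelet shrinkage," Biometrika **81**, 425–455 (1994).
3. C. Stein, "Estimation of the mean of a multivariate normal distribution," Ann. Statist. **9**, 1135–1151 (1981).
4. D. Donoho and I. M. Johnstone, "Adapting to unknown smoothness via wavelet shrinkage," J. Am. Stat. Assoc. **90**, 1200–1224 (1995).
5. A. V. Markin, "Limit distribution of risk estimate of wavelet coefficient thresholding," Inform. Primen. **3** (4), 57–63 (2009).
6. O. V. Shestakov, "On the strong consistency of the adaptive risk estimator for wavelet thresholding," J. Math. Sci. **214** (1), 115–118 (2016).
7. O. V. Shestakov, "Normal approximation for distribution of risk estimate for wavelet coefficients thresholding when using sample variance," Inform. Primen. **4** (4), 72–79 (2010).
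8. C.-A. Deledalle, G. Peyré, and J. Fadili, "Stein COnsistent Risk Estimator (SCORE) for hard thresholding," arXiv:1301.5874 (2013).
9. O. V. Shestakov, "Universal thresholding in the models with non-Gaussian noise," Inform. Primen. **11** (2), 122–125 (2017).
10. O. V. Shestakov, "Limit theorems for risk estimate in models with non-Gaussian noise," Moscow Univ. Comput. Math. Cybern. **42** (2), 85–88 (2018).
11. M. Fathi, L. Goldstein, G. Reinert, and A. Saumard, "Relaxing the Gaussian assumption in shrinkage and SURE in high dimension," Ann. Statist. **50**, 2737–2766 (2022).
12. R. Averkamp and C. Houdré, "Stein estimation for infinitely divisible laws," ESAIM Probab. Stat. **10**, 269–276 (2006).
13. M. Raphan and E. P. Simoncelli, "Least squares estimation without priors or supervision," Neural Comput. **23**, 374–420 (2011).
14. P. Hall and A. Meister, "A ridge-parameter approach to deconvolution," Ann. Statist. **35**, 1535–1558 (2007).
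15. M. Ghisi and M. Gobbino, "Higher order Glaeser inequalities and optimal regularity of roots of real functions," Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **12**, 1001–1021 (2013).
16. V. V. Petrov, *Limit Theorems of Probability Theory* (Clarendon, Oxford, 1995).
17. L. Wang, L. D. Brown, T. T. Cai, and M. Levine, "Effect of mean on variance function estimation in nonparametric regression," Ann. Statist. **36**, 646–664 (2008).
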